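# SHARP ERROR BOUNDS FOR THE ELLIPTIC APPROXIMATION OF MINIMAL PARTITIONS OF A BOX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amstutz, Gourion and Zabiba approximate multiphase interface energies by means of an elliptic problem with a length scale $\varepsilon$, and prove Γ-convergence without a rate. We determine the worst-case error on the minimal value when the domain is a box of $\mathbb R^d$, the surface tensions form a metric, and there is no volume constraint. Let $R$ bound the ratio of any two surface tensions, and let the bulk costs be nonnegative, with differences at most $\Lambda/2$ times the corresponding tensions. For small $\Lambda\varepsilon$, the worst relative error is of exact order $\min(R\Lambda\varepsilon,1)$, with constants depending only on $d$. Three phases with equal tensions already rule out any rate better than $\varepsilon$. When $\Lambda\varepsilon\to0$ and $R\Lambda\varepsilon\to\infty$, the worst ratio of the exact to the approximate minimum tends to an explicit constant, which is $4/\pi$ in the plane and $3/2$ in space.

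## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a box, that is, a product of bounded open intervals. We split it into $N\geq 2$ phases $\Omega_1,\dots,\Omega_N$ of finite perimeter, possibly empty, with characteristic functions $u_1,\dots,u_N$. Let $\Gamma_{ij}$ be the common part, inside $\Omega$, of the essential boundaries of $\Omega_i$ and $\Omega_j$. We are interested in the minimum $m$ of

$$\mathcal J(u)=\sum_{i=1}^N\int_\Omega g_iu_i\,dx+\mathcal I(u),\qquad \mathcal I(u)=\frac12\sum_{i<j}\alpha_{ij}\mathcal H^{d-1}(\Gamma_{ij}).$$

The costs $g_i$ belong to $L^1(\Omega)$. The surface tensions form a metric: they are symmetric, zero on the diagonal, positive off it, and they satisfy $\alpha_{ij}\le\alpha_{ik}+\alpha_{kj}$, possibly with equality.

Building on [6, 7], Amstutz, Gourion and Zabiba [5] replace $\mathcal J$ by

$$\mathcal J_\varepsilon(u)=\sum_{i=1}^N\int_\Omega g_iu_i\,dx+\mathcal I_\varepsilon(u),\qquad \mathcal I_\varepsilon(u)=\frac1\varepsilon\sum_{i<j}\alpha_{ij}\langle L_\varepsilon u_i,u_j\rangle .$$

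Here $L_\varepsilon=(I-\varepsilon^2\Delta)^{-1}$ with Neumann conditions, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\Omega)$. Let $m_\varepsilon$ be the minimum of $\mathcal J_\varepsilon$ under the constraints $u_i\ge0$, $\sum_iu_i=1$. For $d=2,3$ and fixed data, their Γ-convergence and equicoercivity theorems give $m_\varepsilon\to m$. Our purpose is to find how far this statement can be made quantitative and uniform in the data.

Call $\underline\alpha$ and $\bar\alpha$ the smallest and the largest of the $\alpha_{ij}$, $i\ne j$. For $R\geq1$ and $\Lambda>0$, we say that a problem is *$(R,\Lambda)$-admissible* if

$$\bar\alpha\le R\underline\alpha,\qquad g_i\ge0,\qquad |g_i-g_j|\le\frac\Lambda2\,\alpha_{ij}\quad\text{a.e.} \tag{1.1}$$

Thus $R$ bounds the contrast of the tensions, and $\Lambda$ bounds the mean curvature of smooth optimal interfaces. Any problem with bounded costs is admissible for some $(R,\Lambda)$ after subtraction of $\min_ig_i$, which leaves $m-m_\varepsilon$ unchanged.

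One always has $m_\varepsilon\le m$. We denote by $\varrho(R,\delta)$ the least constant such that

$$m\le\varrho(R,\delta)\,m_\varepsilon$$

for all boxes, all $N$, and all $(R,\Lambda)$-admissible problems with $\Lambda\varepsilon=\delta$. With $\omega_k$ the volume of the unit ball of $\mathbb R^k$, we set

$$\kappa_d=\frac{2\omega_{d-1}}{\omega_d},\qquad\text{so that}\quad\kappa_2=\frac4\pi,\quad\kappa_3=\frac32 .$$

We prove that, for $R\ge1$ and $0<\delta\le\delta_0$,

$$c\min(R\delta,1)\le\varrho(R,\delta)-1\le C\min(R\delta,1), \tag{1.2}$$

$$\kappa_d-\frac C{\sqrt{R\delta}}\le\varrho(R,\delta)\le\kappa_d+C\delta. \tag{1.3}$$

Here and below, $c$, $C$ and $\delta_0$ are positive constants that depend only on $d$. The approximation is therefore first order and no better. It is uniformly consistent exactly when $R\Lambda\varepsilon\to0$, and far beyond this threshold it can lose the factor $\kappa_d$. The examples behind both lower bounds have Euclidean distances as tensions. These are $\ell^1$-embeddable [11], so they lie in the most favorable class of [5], denoted there by $B_N^+$.

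Variational limits of related nonlocal energies are studied in [1, 18] for two phases and in [2, 12, 15] for partitions. The closest of these works is that of Esedoglu and Otto [12], whose subadditivity argument we use. Higher order limits have been obtained for singular nonlocal perimeters of one set [16] and for strongly convex integrands [10]. We are not aware of an earlier rate for the minimal values with general metric tensions. The mechanism behind $\kappa_d$ is the known fact that piecewise constant approximation of a vector field produces the nuclear norm of its gradient [8], whereas a convolution energy sees an averaged norm. Minimality of our examples is checked with paired calibrations [17], in a localized form close to [14].

The main difficulty is to show that the examples are the worst ones, that is, to prove the upper bound in (1.2). Since this bound is uniform in $N$ and allows degenerate triangle inequalities, we avoid any regularity theory for optimal partitions. Instead we bound $\mathcal I_\varepsilon$ from below by local functionals of Modica–Mortola type [20], truncated so that their discrepancy has a sign. We then control this discrepancy by applying a quadratic inequality of Tartar [23] to the stress tensor. For other estimates drawn from divergence-free tensors, see [22] and, for planar Allen–Cahn systems, [9].

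Section 2 fixes the notation and describes the minimizers of $\mathcal J_\varepsilon$. The examples are built in section 3, and the upper bound in (1.3) is proved in section 4. Sections 5 and 6 treat the stress tensor and the local functionals. They are combined in section 7 to finish the proof of (1.2). A decomposition of the elliptic kernel is given in the appendix.

## 2. Preliminary: partitions as vector-valued maps

**2.1. Normalization and notation.** Dilating space by $\Lambda$ and dividing the costs by $\Lambda$ multiplies both energies by $\Lambda^{d-1}$ and turns $\varepsilon$ into $\Lambda\varepsilon$. *In all proofs we therefore take $\Lambda=1$ and $\varepsilon=\delta\le1$.* Standard facts on BV functions are taken from [4].

Let $a_i=\frac12(\alpha_{i1},\dots,\alpha_{iN})\in\mathbb R^N$. The triangle inequality gives $|a_i-a_j|_\infty=\frac12\alpha_{ij}$. We put $A=\{a_1,\dots,a_N\}$ and $K=\operatorname{conv}A$, and we identify a partition with the map $u=\sum_iu_ia_i$. The function

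$$g(x,z)=\min_i\big(g_i(x)+|z-a_i|_\infty\big)$$

is nonnegative and 1-Lipschitz in $z$. By (1.1), $g(x,a_i)=g_i(x)$.

We use three random vectors of $\mathbb R^d$. The vector $\sigma$ is uniform on the unit sphere, $\gamma$ is a standard Gaussian, and $H$ has as its density the fundamental solution $\Phi$ of $I-\Delta$. The first coordinate of $H$ has density $\frac12e^{-|t|}$. Hence

$$\mathbb E|\sigma_1|=\frac{\kappa_d}d,\qquad\mathbb E|H_1|=1,\qquad\mathbb E|H|=\frac d{\kappa_d}. \tag{2.1}$$

On linear maps $P:\mathbb R^d\to\mathbb R^N$ we use the norm

$$\|P\|=\frac d{\kappa_d}\mathbb E|P\sigma|_\infty=\mathbb E|PH|_\infty=\sqrt{\frac\pi2}\,\mathbb E|P\gamma|_\infty. \tag{2.2}$$

It satisfies $|Ph|_\infty\le\|P\||h|$ and $\|z\otimes h\|=|z|_\infty|h|$. The corresponding total variation measure of a BV map $w$ is denoted by $\|Dw\|$. For a partition, $\mathcal I(u)=\|Du\|(\Omega)$. Both $m$ and $m_\varepsilon$ are attained, by the direct method and the compactness of $L_\varepsilon$.

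As in [5, Lemma 5.10], functions on $\Omega$ are extended to $\mathbb R^d$ by successive reflections, so that $L_\varepsilon f(x)=\mathbb Ef(x+\varepsilon H)$. We fix an open period cell $Q$, tiled by copies of $\Omega$, whose sides are longer than 10. Let $\mathbb T$ be the associated torus. We write

$$\bar m=\frac{|Q|}{|\Omega|}m,\qquad\bar m_\varepsilon=\frac{|Q|}{|\Omega|}m_\varepsilon,\qquad\mathcal G(w)=\int_Qg(x,w(x))\,dx .$$

Restriction to each copy of $\Omega$ shows that

$$\|Du\|(Q)+\mathcal G(u)\ge\bar m\qquad\forall u\in BV(Q;A). \tag{2.3}$$

Reflection creates no interface. Hence the extension of an optimal partition satisfies $\|Du\|(\mathbb T)+\mathcal G(u)=\bar m$.

For the extension $u$ of a measurable partition of $\Omega$, let

$$\Psi(h)=\int_{\mathbb T}|u(x+h)-u(x)|_\infty dx,\qquad E_\varepsilon=\frac1\varepsilon\mathbb E\Psi(\varepsilon H)=\frac{|Q|}{|\Omega|}\mathcal I_\varepsilon(u). \tag{2.4}$$

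If $u\in BV$, then $\Psi(h)\le\int_{\mathbb T}|Du\,h|_\infty$. By (2.2) this gives $\mathcal I_\varepsilon\le\mathcal I$, and so $m_\varepsilon\le m$.

The function $\Psi$ is subadditive, which implies

$$\Psi(h)\le C(|h|+\varepsilon)E_\varepsilon\qquad\forall h\in\mathbb R^d. \tag{2.5}$$

Indeed, for $|h|\le\varepsilon$ we average $\Psi(h)\le\Psi(h')+\Psi(h-h')$ over $|h'|<\varepsilon$ and use that $\Phi\ge c$ on $B(0,2)$. A longer vector is cut into pieces of length at most $\varepsilon$.

Finally, $\rho_t$ denotes the uniform probability density on $B(0,t)$.

**2.2. Minimizers of the approximate problem.** The first assertion below follows the relaxation argument of [12].

**Lemma 2.1.** *Every minimizer $u$ of $\mathcal J_\varepsilon$ is a measurable partition. Let $\Sigma\subset\mathbb R^d$ be the set of points having no neighborhood on which $u$ is a.e. constant. There is $\ell_0\ge1$, depending only on $d$, such that*

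$$\int_{B(x_0,\ell_0\varepsilon)}\int_{B(x_0,\ell_0\varepsilon)}|u(x)-u(x')|_\infty\,dx\,dx'\ge c\,\underline\alpha\,\varepsilon^{2d}\qquad\forall x_0\in\Sigma .$$

*Proof.* Let $i\neq j$, and replace $(u_i,u_j)$ by $(u_i+s\chi_E,u_j-s\chi_E)$, where $|E|>0$. The energy is a quadratic polynomial in $s$ with leading coefficient $-\varepsilon^{-1}\alpha_{ij}\langle L_\varepsilon\chi_E,\chi_E\rangle<0$. So $u_i$ and $u_j$ cannot both be bounded away from zero on $E$, and $u$ is a partition.

Put $v_l=L_\varepsilon u_l$. Taking $E\subset\Omega_j$ and letting $s\to0^+$, we find that a.e. in $\Omega_j$

$$\alpha_{ij}(2v_i-1)\le\sum_l(\alpha_{jl}-\alpha_{il})v_l\le\varepsilon(g_i-g_j)\le\tfrac12\alpha_{ij}.$$

The first inequality uses the triangle inequality and $\sum_lv_l=1$. Thus $v_i\le3/4$ a.e. outside phase $i$. As $v_i$ is continuous, $v_i(x_0)\le3/4$ for all $i$ whenever $x_0\in\Sigma$.

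The set of pairs $(h,h')$ with $u(x_0+\varepsilon h)\ne u(x_0+\varepsilon h')$ therefore has measure $1-\sum_iv_i(x_0)^2\ge1/4$ for the density $\Phi\otimes\Phi$. If $\ell_0$ is large, its intersection with $B(0,\ell_0)^2$ has measure at least $1/8$. Since $\Phi\otimes\Phi$ is integrable, the Lebesgue measure of this intersection is at least $c$. □

## 3. Lower bounds: calibrated partitions

**3.1. Problems with a known solution.** Let $y_1,\dots,y_N$ be distinct points of $\mathbb R^k$, and let $\alpha_{ij}=|y_i-y_j|$ be their Euclidean distances. In this section a partition is also represented by $U=\sum_iu_iy_i$.

**Lemma 3.1.** *Let $U^*$ be a partition of finite perimeter, and let $Z:\overline\Omega\to\mathbb R^{k\times d}$ be Lipschitz, with operator norm at most 1. Assume that the rows of $Z$ are tangent to $\partial\Omega$, that $|\operatorname{div}Z|\le1$, and that $\int_\Omega Z:DU^*=2\mathcal I(U^*)$. Then the costs $g_i=\frac12|y_i-U^*|$ satisfy (1.1) with $\Lambda=1$, and*

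$$m=\mathcal I(U^*),\qquad m_\varepsilon\le\mathcal I_\varepsilon(U^*).$$

*Proof.* For every partition $U$ of finite perimeter, integration by parts gives

$$2\mathcal I(U)\ge\int_\Omega Z:DU=2\mathcal I(U^*)-\int_\Omega(U-U^*)\cdot\operatorname{div}Z\,dx\ge2\mathcal I(U^*)-\int_\Omega|U-U^*|\,dx .$$

So $\mathcal J(U)\ge\mathcal I(U^*)$. It remains to note that $U^*$ has zero bulk cost. □

We apply the lemma to two configurations.

*Three phases.* Let $d=k=2$, and let $y_1,y_2,y_3$ form a unit equilateral triangle. Inside a square, join two points by three smooth arcs that are otherwise disjoint. Take the arcs straight near their ends, where they meet at angles $2\pi/3$. The three complementary regions define $U^*$. Let $\nu_{ij}$ be the unit normal pointing from phase $i$ to phase $j$.

Near a junction $\nu_{12}+\nu_{23}+\nu_{31}=0$, so a constant orthogonal matrix sends each $\nu_{ij}$ to $y_j-y_i$. Near any other point of $\Gamma_{ij}$ we use the field $(y_j-y_i)\otimes\bar\nu$, where $\bar\nu$ is a smooth unit extension of $\nu_{ij}$. We glue these fields with finitely many nonnegative cutoffs, whose sum is at most 1 and equals 1 on the arcs. The result is smooth and compactly supported. After a fixed dilation it satisfies all the assumptions of Lemma 3.1.

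*A grid.* Given an integer $n\ge1$ and $h>0$, let $\ell=nh+2\sqrt d$ and $\Omega=(0,\ell)^d$. The points $y_i$ are those of $\{0,\dots,n\}^d$. Let $\psi(t)$ be the number of $l\in\{1,\dots,n\}$ with $\sqrt d+(l-\frac12)h<t$, and let $\zeta(t)=\min(1,t/\sqrt d,(\ell-t)/\sqrt d)$. Lemma 3.1 applies to

$$U^*(x)=(\psi(x_1),\dots,\psi(x_d)),\qquad Z(x)=\operatorname{diag}(\zeta(x_1),\dots,\zeta(x_d)).$$

For this problem

$$\bar\alpha/\underline\alpha=n\sqrt d,\qquad m=\tfrac12dn\ell^{d-1}. \tag{3.1}$$

**3.2. The error made at junctions.**

**Lemma 3.2.** *Let $d=2$, and let $u$ be a partition with piecewise smooth interfaces. Suppose that $\Omega$ contains $k$ disjoint discs of radius $2\varepsilon$, in each of which $u$ consists of one of the following, with vertex at the center:*

- *three sectors of angle $2\pi/3$, with unit tensions;*
- *four quadrants, with tension $1$ between adjacent ones and $\sqrt2$ between opposite ones.*

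*Then $\mathcal I(u)-\mathcal I_\varepsilon(u)\ge ck\varepsilon$.*

*Proof.* Let $V(x,h)$ be the sum of the numbers $\frac12\alpha_{ij}$ over the crossings of the segment $[x,x+h]$ with the reflected interfaces. By the area formula, $\int_{\mathbb T}V(x,h)dx=\int_{\mathbb T}|Du\,h|_\infty$. Using (2.2), (2.4) and reflection symmetry, we get

$$\mathcal I(u)-\mathcal I_\varepsilon(u)=\frac1\varepsilon\,\mathbb E\int_\Omega\Big(V(x,\varepsilon H)-|u(x+\varepsilon H)-u(x)|_\infty\Big)dx .$$

The integrand is a.e. nonnegative. We keep only $|H|<1$ and the points $x$ within distance $\varepsilon$ of a center. By scaling, each center contributes $\varepsilon$ times a constant that depends only on the type of junction. This constant is positive, because an open set of segments crosses two interfaces, and for those the integrand is at least $(2-\sqrt2)/2$. □

**Theorem 3.3.** *In every dimension $d\geq2$ there is a $(1,\Lambda)$-admissible problem with three phases and $m>0$ such that $m-m_\varepsilon\ge c\Lambda\varepsilon\,m$ whenever $\Lambda\varepsilon\le\delta_0$. Moreover,*

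$$\varrho(R,\delta)\ge1+c\min(R\delta,1)\qquad\forall R\ge1,\quad 0<\delta\le\delta_0 .$$

*Proof.* Planar examples suffice. Indeed, after taking the product with $(0,1)^{d-2}$ and adding zero columns to $Z$, Lemma 3.1 still applies, and $\mathcal I(U^*)$ and $\mathcal I_\varepsilon(U^*)$ are unchanged.

Lemmas 3.1 and 3.2, applied to the three-phase configuration, prove the first assertion. They also prove the second one when $R<2$.

For $R\ge2$ and $\varepsilon\le1/4$, take the planar grid with $n=\lfloor\min(R/2,1/(4\varepsilon))\rfloor$ and $h=1/n$. Its contrast is at most $R$, and $m=(1+2\sqrt2)n$. It has $n^2$ junctions at mutual distances at least $4\varepsilon$. Hence

$$m-m_\varepsilon\ge cn^2\varepsilon\ge c\min(R\varepsilon,1)\,m .\qquad\square$$

**Remark 3.1.** No rate holds if the costs are only integrable. Take two phases, the first being a union of balls $B_l$ of radii $r_l$. Assume that $\sum_lr_l^{d-1}<\infty$ and that the doubled balls are disjoint and lie in $\Omega$. Each $B_l$ is calibrated by a radial field supported in its double, with divergence at most $C/r_l$ in absolute value. The sum $Z$ of these fields has integrable divergence. The proof of Lemma 3.1 applies term by term, with $g_i=\frac12|\operatorname{div}Z|\,|y_i-U^*|$. For unit tension, $B_l$ contributes at most $\min(\frac12\mathcal H^{d-1}(\partial B_l),|B_l|/\varepsilon)$ to $\mathcal I_\varepsilon(U^*)$. Thus $m-m_\varepsilon\ge c\sum_{r_l\le\varepsilon/2}r_l^{d-1}$, which can tend to zero arbitrarily slowly.

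**3.3. Many phases.**

**Theorem 3.4.** *For $R\ge1$ and $0<\delta\le1$ we have $\varrho(R,\delta)\ge\kappa_d-C(R\delta)^{-1/2}$.*

*Proof.* Let $\tau=\sqrt{R\varepsilon}$. By enlarging $C$ we may assume $\tau\ge2\sqrt d$. Take the $d$-dimensional grid with $n=\lfloor R/\sqrt d\rfloor$ and $h=\tau/n$. Then $n\ge R/(2\sqrt d)$, and so $h/\varepsilon\le2\sqrt d/\tau$.

The reflected map satisfies $|U^*(x)-U^*(x')|\le|x-x'|/h+\sqrt d$ on $\mathbb R^d$. By (2.1),

$$m_\varepsilon\le\frac1{2\varepsilon}\mathbb E\int_\Omega|U^*(x+\varepsilon H)-U^*(x)|\,dx\le\frac{\ell^d}{2h}\Big(\frac d{\kappa_d}+\frac{\sqrt d\,h}\varepsilon\Big).$$

Dividing by the value of $m$ in (3.1), we obtain

$$\frac{m_\varepsilon}m\le\Big(1+\frac{2\sqrt d}\tau\Big)\Big(\frac1{\kappa_d}+\frac2\tau\Big).\qquad\square$$

This error can also make the approximation select the wrong partition. We set $\mathcal J=+\infty$ on partitions of infinite perimeter.

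**Corollary 3.5.** *Let $1<\kappa<\kappa_d$, $0<\delta\le1$ and $\eta>0$. For some $R$, there is an $(R,\Lambda)$-admissible problem with $\Lambda\varepsilon=\delta$ and a unique optimal partition, with the following property. Every minimizer $u$ of $\mathcal J_\varepsilon$ satisfies $\mathcal J(u)>\kappa\min\mathcal J$, and agrees with the optimal partition on a set of measure at most $\eta|\Omega|$.*

*Proof.* Take a grid problem with $m>\kappa m_\varepsilon$, and choose $\lambda$ with $m_\varepsilon<\lambda<m/\kappa$. Add a phase $0$ with $g_0=\lambda/|\Omega|$ and $\alpha_{0i}=M$ for $i\geq1$. For large $M$ the new problem is admissible with $\Lambda=1$. Call its energies $\mathcal J'$ and $\mathcal J'_\varepsilon$.

For a partition, let $v=|\Omega_0|/|\Omega|$. The kernel of $L_\varepsilon$ has a positive lower bound on $\Omega^2$. So there is $\beta>0$, independent of $M$, with

$$\tfrac12|Du_0|(\Omega)\ge\varepsilon^{-1}\langle L_\varepsilon u_0,1-u_0\rangle\ge\beta v(1-v).$$

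It follows that $\mathcal J'\ge\mathcal J'_\varepsilon\ge\lambda+(1-v)(M\beta v-\lambda)$. Hence $\mathcal J'_\varepsilon(u)\le\lambda$ forces either $v=1$ or $v\le\lambda/(M\beta)$.

In the second case, relabeling phase 0 as phase 1 shows that, for large $M$,

$$\mathcal J'(u)\ge m+(M-\bar\alpha)\beta v(1-v)-\|g_1\|_{L^\infty}|\Omega|v\ge m>\kappa\lambda .$$

Here $m$ and $\bar\alpha$ refer to the grid problem. The pure phase 0 is thus the only minimizer of $\mathcal J'$, with value $\lambda$. Since $\min\mathcal J'_\varepsilon\le m_\varepsilon<\lambda$, all minimizers of $\mathcal J'_\varepsilon$ fall in the second case. □

## 4. An upper bound for arbitrary contrast

We round an approximate minimizer on a randomly placed grid, in the spirit of the deformation theorem [13].

**Theorem 4.1.** *Every $(R,\Lambda)$-admissible problem with $\Lambda\varepsilon\le1$ satisfies $m\le(\kappa_d+C\Lambda\varepsilon)m_\varepsilon$.*

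*Proof.* Let $u$ minimize $\mathcal J_\varepsilon$, so that $\bar m_\varepsilon=E_\varepsilon+\mathcal G(u)$. Fix $h>0$ and an orthonormal basis $(b_1,\dots,b_d)$. Tile $\mathbb R^d$ by cubes of side $h$ parallel to this basis, and shift the tiling uniformly at random. Let $\tilde u$ be equal on each cube to the value of $u$ at its center.

The centers have intensity $h^{-d}$ and the faces have area $h^{d-1}$. Fubini's theorem, the periodicity of $u$ and (2.5) give

$$\mathbb E\|D\tilde u\|(Q)=\frac1h\sum_{l=1}^d\Psi(hb_l),\qquad\mathbb E\int_Q|\tilde u-u|_\infty dx\le C(h+\varepsilon)E_\varepsilon .$$

We apply (2.3) to $\tilde u$ and average over all orthonormal bases:

$$\bar m\le\frac dh\,\mathbb E\Psi(h\sigma)+\mathcal G(u)+C(h+\varepsilon)E_\varepsilon .$$

Now we set $h=\varepsilon|H|$, multiply by $|H|/\mathbb E|H|$ and take the expectation. By (2.1), this yields $\bar m\le(\kappa_d+C\varepsilon)E_\varepsilon+\mathcal G(u)$. We conclude because $\mathcal G(u)\ge0$ and $\kappa_d\geq1$. □

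## 5. A quadratic estimate for stress tensors

We use the following theorem of Meyers and Ziemer [19]. If a nonnegative measure $\nu$ on $\mathbb R^d$ satisfies $\nu(B(x,r))\le br^{d-1}$ for all $x$ and $r$, then

$$\int|f|\,d\nu\le Cb\int|\nabla f|\,dx\qquad\forall f\in C_c^\infty(\mathbb R^d). \tag{5.1}$$

The density of the absolutely continuous part of a measure $\mu$ is written $\mu^{\rm ac}$. In the next statement, $\mu$ plays the role of an energy, $T$ of its stress tensor, and $\xi$ of its discrepancy.

**Proposition 5.1.** *Let $\mu$ be a finite nonnegative measure on $\mathbb T$. Let $S$ be a measure with values in the symmetric positive semidefinite matrices, such that $\xi:=\mu-\operatorname{tr}S\ge0$. Set $T=\mu I-S$. Assume that $\mu(B(x,4))\le M$ for all $x$, and that*

$$\Big|\int_{\mathbb T}DZ:dT\Big|\le\int_{\mathbb T}|Z|\,d\mu\qquad\forall Z\in C^\infty(\mathbb T;\mathbb R^d). \tag{5.2}$$

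*Then*

$$\int_{\mathbb T}\mu^{\rm ac}\,\xi^{\rm ac}\,dx\le CM\mu(\mathbb T).$$

*Proof.* Note that $0\le T\le\mu I$ and $\operatorname{tr}T=(d-1)\mu+\xi$. Fix $x_0$ and put $b=\mu(B(x_0,4))$.

*Step 1.* We begin with the usual monotonicity argument [3]. Let $\zeta$ be smooth and nonincreasing, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. For $x\in B(x_0,2)$ and $0<r\le1$, set $\Xi(r)=\int\zeta(|y-x|/r)\,d\mu(y)$. Testing (5.2) with $Z(y)=\zeta(|y-x|/r)(y-x)$ gives

$$(d-1)\Xi(r)-r\Xi'(r)\le2r\Xi(r).$$

So $e^{2r}r^{1-d}\Xi(r)$ is nondecreasing, and $\mu(B(x,r))\le e^2br^{d-1}$. The restriction of $\mu$ to $B(x_0,2)$ therefore satisfies the hypothesis of (5.1), with $Cb$ in place of $b$.

*Step 2.* We remove the divergence by a duality argument, as in [21]. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to 1 on $B(x_0,1)$ and supported in $B(x_0,2)$. We regard $\chi T$ as a measure on $\mathbb T'=\mathbb R^d/(8\mathbb Z)^d$.

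Let $Z$ be a smooth field on $\mathbb T'$, with mean $\bar Z$. We test (5.2) with $\chi(Z-\bar Z)$. Then (5.1), applied with a further cutoff, and the Poincaré inequality give

$$\Big|\int\chi\,DZ:dT\Big|\le C\int_{B(x_0,2)}|Z-\bar Z|\,d\mu\le Cb\int_{\mathbb T'}|DZ|\,dx .$$

By the Hahn–Banach theorem, there is a matrix field $W$ on $\mathbb T'$ with $|W|\le\beta:=Cb$ such that the rows of $\chi T+W\,dx$ are divergence free. Here $|\cdot|$ is the Frobenius norm, and $W$ need not be symmetric.

*Step 3.* Consider Tartar's quadratic form

$$q(U)=(\operatorname{tr}U)^2-(d-1)|U|^2 .$$

Suppose that $U\in L^2(\mathbb T';\mathbb R^{d\times d})$ has divergence-free rows. For $k\ne0$ its Fourier coefficients satisfy $\hat U(k)k=0$, whence

$$|\operatorname{tr}\hat U(k)|^2=\Big|\hat U(k):\Big(I-\frac{k\otimes k}{|k|^2}\Big)\Big|^2\le(d-1)|\hat U(k)|^2 .$$

Parseval's identity then yields

$$\int_{\mathbb T'}q(U)\,dx\le\frac1{|\mathbb T'|}\Big(\int_{\mathbb T'}\operatorname{tr}U\,dx\Big)^2. \tag{5.3}$$

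Let $T_t,S_t,\mu_t,\xi_t$ be the convolutions of $\chi T,\chi S,\chi\mu,\chi\xi$ with $\rho_t$. Put $\tilde W=\rho_t*W+\beta I$, whose symmetric part is positive semidefinite. We apply (5.3) to $U=T_t+\tilde W$. The right-hand side is at most $Cb^2$. Since

$$(\operatorname{tr}T_t)I-(d-1)T_t=\xi_tI+(d-1)S_t\ge0,$$

we have pointwise

$$q(U)=\big(\xi_tI+(d-1)S_t\big):(T_t+2\tilde W)+q(\tilde W)\ge\xi_t\operatorname{tr}T_t-Cb^2\ge\mu_t\xi_t-Cb^2 .$$

Therefore $\int\mu_t\xi_t\,dx\le Cb^2$. Letting $t\to0$, we obtain from Fatou's lemma

$$\int_{B(x_0,1)}\mu^{\rm ac}\xi^{\rm ac}dx\le Cb^2\le CM\mu(B(x_0,4)).$$

Integration over $x_0\in\mathbb T$ ends the proof. □

## 6. Local functionals with nonnegative discrepancy

**6.1. Definition.** For $a,b\ge0$ let

$$\phi(a,b)=\max_{0\le\lambda\le1}\Big\{\lambda a+\frac{1-\lambda^2}2b\Big\}=\begin{cases}a&\text{if }a\ge b,\\[2pt] \dfrac{a^2+b^2}{2b}&\text{if }a<b.\end{cases}$$

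One should think of $a$ as the size of a gradient and of $b$ as a potential. The function $\phi$ is positively 1-homogeneous and nondecreasing in each variable. For each $b\ge0$ it is $C^1$ in $a$. Moreover

$$\max(a,b/2)\le\phi(a,b)\le\max(a,b), \tag{6.1}$$

$$\phi-a\,\partial_a\phi=b\,\partial_b\phi=\frac{(b^2-a^2)_+}{2b}\quad\text{for }b>0, \tag{6.2}$$

and $\phi-a\partial_a\phi=0$ for $b=0$. By homogeneity, $\phi$ can be applied to two nonnegative measures through their densities with respect to any dominating measure.

We will apply $\phi$ to mollified partitions, with a potential that is constant outside $A$. A single mollification has little energy near the edge of its transition layer, so it cannot pay for this potential. A wider mollification can. This leads us to couple a whole sequence of maps.

Fix an integer $n\geq1$ and positive numbers $\theta_0,\dots,\theta_n$ and $p_0,\dots,p_{n-1}$. For $w_0,\dots,w_n\in BV(\mathbb T;K)$ define measures by

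$$\mu_n=\theta_n\|Dw_n\|,\qquad\mu_k=\phi\Big(\theta_k\|Dw_k\|+\mu_{k+1},\ p_k\chi_{\{w_k\notin A\}}\,dx\Big)\quad(k<n). \tag{6.3}$$

We set

$$\mathcal F_k(w_k,\dots,w_n)=\mu_k(\mathbb T)+\sum_{j=k}^n\theta_j\mathcal G(w_j),\qquad\Theta_k=\sum_{j=k}^n\theta_j .$$

**6.2. Comparison with the exact problem.**

**Proposition 6.1.** *For all $w_0,\dots,w_n\in BV(\mathbb T;K)$,*

$$\mathcal F_0(w_0,\dots,w_n)\ge\bar m\sum_{k=0}^{n-1}\Big(\theta_k-C\bar\alpha\frac{\Theta_k^2}{p_k}\Big).$$

*Proof.* Let $f_k=\inf\mathcal F_k$. Since $f_n\ge0$, it is enough to prove that

$$f_k\ge f_{k+1}+\theta_k\bar m-C\bar\alpha\,\bar m\,\Theta_k^2/p_k\qquad(k<n). \tag{6.4}$$

Fix $k$, replace $p_k$ by a parameter $p\ge p_k$, and let $f(p)$ be the infimum of the resulting functional. Taking every $w_j$ equal to an optimal partition shows that

$$f(p)\le\Theta_k\bar m. \tag{6.5}$$

We will bound $f'$ and then let $p\to\infty$.

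*Step 1: existence.* By (6.1), $\mu_k\ge\sum_{j\ge k}\theta_j\|Dw_j\|$. Minimizing sequences are therefore relatively compact in $L^1$.

Define $F_n=\theta_ns_n$ and $F_j=\phi(\theta_js_j+F_{j+1},b_j)$. The measure $\mu_k$ is obtained by applying $F_k(s,b)$ to the measures $\|Dw_j\|$ and $p_j\chi_{\{w_j\notin A\}}dx$. On nonnegative arguments, $F_k$ is the support function of a compact convex set $\mathcal C$ of vectors with nonnegative entries. Thus $\mu_k(\mathbb T)$ is the supremum of

$$\sum_j\int\lambda_j\,d\|Dw_j\|+\sum_j\int_{\{w_j\notin A\}}\lambda_j'\,p_j\,dx$$

over the continuous maps $(\lambda,\lambda'):\mathbb T\to\mathcal C$. Each term is lower semicontinuous in $L^1$, those of the second sum because $A$ is closed. So $f(p)$ is attained. We fix a minimizer and write $\mu=\mu_k$.

*Step 2: mass bound.* Replace every $w_j$ by $a_1$ in a ball $B$ of radius 4. The measure $\mu$ is unchanged outside $\overline B$ and becomes zero in $B$. On $\partial B$ it becomes at most $\frac12\Theta_k\bar\alpha\,\mathcal H^{d-1}$. The bulk term increases by at most $\frac12\Theta_k\bar\alpha|B|$. By minimality,

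$$\mu(B)\le C\bar\alpha\Theta_k. \tag{6.6}$$

*Step 3: the stress tensor.* A change of variables in the Gaussian formula (2.2) shows that $G\mapsto\|PG\|$ is smooth near $G=I$, with derivative bounded by $C\|P\|$. Its gradient at $I$ is

$$\mathsf S(P)=\sqrt{\pi/2}\;\mathbb E\big[\,|P\gamma|_\infty(\gamma\otimes\gamma-I)\big].$$

This matrix is the Hessian at 0 of the convex function $y\mapsto\sqrt{\pi/2}\,\mathbb E|P(y+\gamma)|_\infty$, so it is positive semidefinite. Taking $G=(1+t)I$ gives $\operatorname{tr}\mathsf S(P)=\|P\|$.

Let $\nu$ be the sum of the Lebesgue measure and of the singular parts of the $\|Dw_j\|$. Let $P_j$ and $b_j$ be the densities of $Dw_j$ and $p_j\chi_{\{w_j\notin A\}}dx$ with respect to $\nu$, and put $s_j=\|P_j\|$. Let $X_t$ be the flow of a smooth field $Z$. When each $w_j$ is replaced by $w_j\circ X_t^{-1}$, the mass $\mu(\mathbb T)$ becomes

$$\int_{\mathbb T}F_k\Big(\big(\|P_j(DX_t)^{-1}\|\big)_j,\,b\Big)\det DX_t\,d\nu .$$

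The function $F_k(\cdot,b)$ is $C^1$, with gradient bounded independently of $b$, so we may differentiate under the integral. The derivative at $t=0$ is $\int DZ:dT$, where

$$T=\mu I-S,\qquad S=\sum_j\partial_{s_j}F_k(s,b)\,\mathsf S(P_j)\,\nu\ge0 .$$

The change of the bulk term is at most

$$\sum_j\theta_j\int|w_j\circ X_t^{-1}-w_j|_\infty dx\le|t|\sum_j\theta_j\int|Z|\,d\|Dw_j\|+o(t)\le|t|\int|Z|\,d\mu+o(t).$$

Minimality, used with both signs of $t$, gives (5.2).

Next we compute $\xi=\mu-\operatorname{tr}S$. It equals $\xi_k\nu$, where $\xi_j=F_j-\sum_is_i\partial_{s_i}F_j$. We have $\xi_n=0$, and the chain rule gives

$$\xi_j=(\phi-a\,\partial_a\phi)+(\partial_a\phi)\,\xi_{j+1},$$

with $\phi$ evaluated at $(a,b)=(\theta_js_j+F_{j+1},b_j)$. By (6.2), all the $\xi_j$ are nonnegative. Let $a(x)$ be the density of the absolutely continuous part of $\theta_k\|Dw_k\|+\mu_{k+1}$. Then (6.1) and (6.2) show that

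$$\mu^{\rm ac}\ge\frac p2,\qquad\xi^{\rm ac}\ge p\,\partial_b\phi(a(x),p)\qquad\text{a.e. in }\{w_k\notin A\}. \tag{6.7}$$

*Step 4: dependence on $p$.* Since $0\le\partial_b\phi\le1/2$, the function $f$ is nondecreasing and Lipschitz. At a point of differentiability, we use the minimizer for $p$ as a competitor for slightly larger values of the parameter. With (6.7), Proposition 5.1, (6.6) and (6.5), this gives

$$f'(p)\le\int_{\{w_k\notin A\}}\partial_b\phi(a(x),p)\,dx\le\frac2{p^2}\int_{\mathbb T}\mu^{\rm ac}\xi^{\rm ac}dx\le\frac{C\bar\alpha\,\Theta_k^2\,\bar m}{p^2}.$$

Hence $\lim_{p\to\infty}f(p)\le f_k+C\bar\alpha\bar m\Theta_k^2/p_k$.

On the other hand, (6.1) and (6.5) show that the minimizers satisfy

$$f(p)\ge\theta_k\big(\|Dw_k\|(\mathbb T)+\mathcal G(w_k)\big)+f_{k+1},\qquad|\{w_k\notin A\}|\le2\Theta_k\bar m/p .$$

Along a sequence $p\to\infty$, the maps $w_k$ converge in $L^1$ to a map with values in $A$. Lower semicontinuity and (2.3) give $\lim_{p\to\infty}f(p)\ge\theta_k\bar m+f_{k+1}$. This proves (6.4). □

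## 7. The first order upper bound

**7.1. Chord energies.** Given $\sigma$, let $y$ be uniform in the unit ball of $\sigma^\perp$, and put $s=\sqrt{1-|y|^2}$. The points $y\pm s\sigma$ are the ends of a random chord of the unit ball. For a reflected partition $u$ and $t>0$, define

$$e_t(x)=\frac d{2t}\,\mathbb E\,|u(x+ty+ts\sigma)-u(x+ty-ts\sigma)|_\infty,\qquad\mathcal E_t=\int_{\mathbb T}e_t\,dx=\frac d{2t}\mathbb E\Psi(2ts\sigma).$$

**Lemma 7.1.** *We have $\|D(\rho_t*u)\|\le e_t\,dx$, and $\mathcal E_{lt}\le\mathcal E_t$ for every integer $l\ge1$. Moreover,*

$$E_\varepsilon=\int_0^\infty\mathcal E_{\varepsilon r/2}\,\frac{r^de^{-r}}{d!}\,dr. \tag{7.1}$$

*Proof.* For fixed $\sigma$, integration along the chords parallel to $\sigma$ gives, for a.e. $x$,

$$\partial_\sigma(\rho_t*u)(x)=\frac{\omega_{d-1}}{\omega_dt}\,\mathbb E_y\big[u(x+ty+ts\sigma)-u(x+ty-ts\sigma)\big].$$

The first assertion follows from (2.2) and the definition of $\kappa_d$. The second follows from $\Psi(lh)\le l\Psi(h)$. Finally, $\mathbb E\Psi(\varepsilon rs\sigma)=\frac{\varepsilon r}d\mathcal E_{\varepsilon r/2}$ for fixed $r$, so Lemma 9.1 yields (7.1). □

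**7.2. The error estimate.**

**Theorem 7.2.** *Every $(R,\Lambda)$-admissible problem with $\Lambda\varepsilon\le1$ satisfies*

$$0\le m-m_\varepsilon\le CR\Lambda\varepsilon\,m .$$

*Proof.* Let $u$ minimize $\mathcal J_\varepsilon$, and let $\Sigma$ and $\ell_0$ be as in Lemma 2.1. In the first two steps we fix $t\ge2\ell_0\varepsilon$.

*Step 1.* By Lemma 9.1, the density of $2ts\sigma$ is at least $ct^{-d}$ on $B(0,t)$. Let $x_0\in\Sigma$. In the integral of $e_t$ we substitute $x'=x+ty-ts\sigma$, and note that $|x'-x|=t$. Lemma 2.1 then gives

$$\int_{B(x_0,2t)}e_t\,dx\ge\frac d{2t}\,\mathbb E\int_{B(x_0,t)}|u(x'+2ts\sigma)-u(x')|_\infty dx'\ge c\,\underline\alpha\,\varepsilon^{2d}t^{-d-1}. \tag{7.2}$$

Using convolutions of periodic functions on $\mathbb R^d$, define

$$w_k=\rho_{4^kt}*\rho_t*u,\qquad e^k=\rho_{4^kt}*e_t\qquad(k\ge0).$$

Then $w_k$ takes values in $K$, $\|Dw_k\|\le e^kdx$, and $\int_{\mathbb T}e^kdx=\mathcal E_t$.

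Suppose that $w_k(x)\notin A$. Then $u$ is not a.e. constant in $B(x,4^kt+t)$. Being connected, this ball contains a point $x_0\in\Sigma$, and $B(x_0,2t)\subset B(x,4^{k+1}t)$. By (7.2),

$$e^{k+1}\ge c_1\,4^{-kd}\,\underline\alpha\,\varepsilon^{2d}t^{-2d-1}\qquad\text{on }\{w_k\notin A\}, \tag{7.3}$$

where $c_1>0$ depends only on $d$.

*Step 2.* Let $\vartheta=4^{-d-1}$. In (6.3) we choose

$$\theta_k=(1-\vartheta)\vartheta^k,\qquad p_k=c_1\theta_{k+1}4^{-kd}\,\underline\alpha\,\varepsilon^{2d}t^{-2d-1}.$$

By (7.3), $p_k\chi_{\{w_k\notin A\}}\le\theta_{k+1}e^{k+1}$. Since $\phi(a,b)\le\max(a,b)$, downward induction gives

$$\mu_k\le\sum_{j=k}^n\theta_je^j\,dx .$$

In particular $\mu_0(\mathbb T)\le\mathcal E_t$.

By (2.5) and $E_\varepsilon\le\bar m_\varepsilon\le\bar m$, we also have $\int_{\mathbb T}|w_k-u|_\infty dx\le C4^kt\,\bar m$. It follows that

$$\mathcal F_0(w_0,\dots,w_n)\le\mathcal E_t+\mathcal G(u)+Ct\,\bar m .$$

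As $\Theta_k\le\vartheta^k$, we have $\bar\alpha\Theta_k^2/p_k\le CR\,4^{-k}t^{2d+1}\varepsilon^{-2d}$. We apply Proposition 6.1 and let $n\to\infty$. The result is

$$\mathcal E_t+\mathcal G(u)\ge\bar m\Big(1-CR\varepsilon\,(1+t/\varepsilon)^{2d+1}\Big). \tag{7.4}$$

*Step 3.* If $0<t<2\ell_0\varepsilon$, some integer multiple of $t$ lies in $[2\ell_0\varepsilon,4\ell_0\varepsilon]$. By Lemma 7.1, inequality (7.4) therefore holds for every $t>0$, with a larger $C$. We put $t=\varepsilon r/2$ and integrate against the probability density in (7.1). This gives

$$\bar m_\varepsilon=E_\varepsilon+\mathcal G(u)\ge(1-CR\varepsilon)\,\bar m .\qquad\square$$

**Theorem 7.3.** *Let $d\ge2$. There are $c,C,\delta_0>0$, depending only on $d$, such that (1.2) and (1.3) hold for all $R\ge1$ and $0<\delta\le\delta_0$. In particular, as $\delta\to0$ with $R$ allowed to vary, $\varrho(R,\delta)\to1$ if and only if $R\delta\to0$, and $\varrho(R,\delta)\to\kappa_d$ if $R\delta\to\infty$.*

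*Proof.* The lower bounds are Theorems 3.3 and 3.4. The upper bound in (1.3) is Theorem 4.1. Let $C$ be the constant of Theorem 7.2. If $CR\delta\le1/2$, that theorem gives $\varrho\le1+2CR\delta$. Otherwise $\min(R\delta,1)\ge c$, and the upper bound in (1.2) follows from Theorem 4.1. □

## 8. Conclusion

On boxes and under (1.1), the convergence of minimal values obtained in [5] holds with relative error $O(R\Lambda\varepsilon)$, whatever the number of phases. Calibrated examples show that this order is optimal as long as $R\Lambda\varepsilon\le1$. For much larger contrasts and small $\Lambda\varepsilon$, the worst ratio saturates at $\kappa_d$. The upper bounds use reflections and unconstrained competitors. Curved domains and volume constraints are therefore not covered, and we have not identified the best constants in (1.2).

## 9. Appendix

**Lemma 9.1.** *Let $\sigma$ and $s$ be as in section 7.1. The density of $s\sigma$ is at least $c$ on $B(0,1/2)$. If $r$ is an independent random variable with density $r^{d-1}e^{-r}/(d-1)!$ on $(0,\infty)$, then $rs\sigma$ has the same law as $H$.*

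*Proof.* The variable $s$ is independent of $\sigma$, and has density $(d-1)s(1-s^2)^{(d-3)/2}$ on $(0,1)$. So the density of $s\sigma$ is a constant multiple of $|h|^{2-d}(1-|h|^2)^{(d-3)/2}$ on the unit ball. This proves the first assertion.

Let $\tau$ be a standard exponential variable independent of $\gamma$. The characteristic function of $\sqrt{2\tau}\,\gamma$ is $1/(1+|k|^2)$, so this vector has the law of $H$. For $\operatorname{Re}z\ge0$ we deduce

$$\mathbb E|H|^z=2^z\,\Gamma\Big(1+\frac z2\Big)\frac{\Gamma(\frac{d+z}2)}{\Gamma(\frac d2)} .$$

Direct integration gives

$$\mathbb Es^z=\Gamma\Big(1+\frac z2\Big)\frac{\Gamma(\frac{d+1}2)}{\Gamma(\frac{d+1+z}2)},\qquad\mathbb Er^z=\frac{\Gamma(d+z)}{\Gamma(d)} .$$

By the duplication formula, $\mathbb E|H|^z=\mathbb Er^z\,\mathbb Es^z$. Taking $z$ imaginary shows that $|H|$ and $rs$ have the same law. Both $H$ and $rs\sigma$ are rotation invariant, so their laws coincide. □
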